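# Averaged Bayesian Neural Networks Can Diverge at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for the negative log-likelihood (NLL) usually concern one network drawn from the posterior, whereas a Bayesian neural network predicts by averaging over it. We ask whether the exact average eventually predicts as well as the best network. For a fixed bias-free ReLU architecture with a Gaussian prior and bounded inputs, the answer depends on depth. With one or two layers it does, for every data distribution. With three or more layers, and a first hidden layer that has at least two units and is narrower than the input, there is a fixed distribution on which its test NLL is almost surely unbounded as the sample grows. With $m$ samples and PAC-Bayesian parameter $\lambda\le m$, the worst-case expected test NLL of these networks has exact order $1+\lambda\log m/m$. Choosing $\lambda$ to be a small multiple of $m/\log m$ restores consistency at every depth.

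## 1 Introduction

Adi et al. (2019) study PAC-Bayesian bounds for networks with the NLL loss and a Gaussian prior. Their bound has a parameter $\lambda$, which they would like to raise to the sample size $m$, where the bound is minimized by the Bayes posterior. They argue that depth allows a larger $\lambda$. Their theory concerns the risk of a single posterior draw, while their classification experiments average the predictions of several draws. This leaves a basic question: **for which depths and which $\lambda$ is the averaged prediction consistent in NLL?**

At $\lambda=m$ one might expect consistency to be automatic, because the Bayes predictor has small cumulative log-loss even when the model is wrong (Barron, 1998). We show that it is not. A network with three inputs, three hidden units and nine weights can have unbounded test NLL under exact inference, on a fixed i.i.d. distribution whose optimal risk is $\log2$. Its learning curve has infinitely many spikes, with heights close to $\log m$.

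We also prove a matching upper bound. It is a PAC-Bayesian oracle inequality for the averaged prediction at a single sample size, and it contains no log-partition term. Together the two results identify $m/\log m$ as the critical order of $\lambda$ for these deep networks, whatever their depth.

## 2 Related Work

PAC-Bayesian bounds for unbounded losses typically control an exponential moment of the loss (Alquier et al., 2016; Germain et al., 2016). Adi et al. (2019) and Gat et al. (2022) do so through input gradients, and Casado et al. (2024) move this term from the prior to the posterior. These bounds reach the averaged prediction through Jensen's inequality, whose looseness under misspecification is studied by Masegosa (2020). Recent guarantees for network posteriors truncate the output (Kong & Kim, 2024), or assume compact parameter sets and bounded logits (Wang & Yang, 2026). We impose neither restriction.

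Misspecified posteriors concentrate near the risk minimizers under suitable regularity conditions (Berk, 1966; Bunke & Milhaud, 1998; Kleijn & van der Vaart, 2006). The closest negative results are those of Grünwald & Langford (2007), for classification error with a specially built infinite class, and Grünwald & van Ommen (2017), for squared error in experiments. The latter paper proposes tempering as a repair. It finds that Bayes eventually recovers in its fixed-dimensional examples, and treats log-loss as the safe criterion in view of Barron's bound. Our failure occurs in log-loss, in fixed dimension, and with the standard prior. We know of no earlier example with these three features.

Our proofs borrow three ideas. Coupon collecting is the known source of the logarithm in lower bounds for empirical risk minimization (Auer & Ortner, 2007). Combining hard instances at separated scales is standard in slow-rate theorems (Devroye, 1982). Narrow networks are known to have unbounded level sets (Johnson, 2019). The main additional work is to force the posterior to bet on a missing coupon, without being able to compute its modes.

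## 3 Background

The sample $S$ consists of $m$ independent draws from a distribution $D$ of pairs $(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. A network of depth $H$ is

$$f_w(x)=W_H\,\sigma(W_{H-1}\cdots\sigma(W_1x))\in\mathbb R,\qquad \sigma(t)=t_+=\max(t,0).$$

As in Section 4 of Adi et al. (2019), there are no biases. The vector $w\in\mathbb R^N$ lists all weights, and $n$ is the number of rows of $W_1$. The function $f_w(x)$ is positively homogeneous of degree one in $x$ and of degree $H$ in $w$. It is $\|w\|^H$-Lipschitz in $x$. For $\|x\|\le1$ it is $Hr^{H-1}$-Lipschitz in $w$ on $\{\|w\|\le r\}$.

The loss is $\ell(w,x,y)=-\log p(y|x,w)=\log(1+e^{-yf_w(x)})$. We write $L_D(w)$ for the risk, $L_S(w)$ for the empirical risk, and $L_D^*=\inf_wL_D(w)\le\log2$. The prior is $p=N(0,\sigma_p^2I)$. The architecture and $\sigma_p$ do not change with $m$.

We use the Donsker–Varadhan formula: if $0<\mathbb E_pe^{-\psi}<\infty$, then

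$$-\log\mathbb E_pe^{-\psi}=\min_\rho\{\mathbb E_\rho\psi+KL(\rho\|p)\},\tag{1}$$

with the minimum at $\rho\propto pe^{-\psi}$. For $1\le\lambda\le m$, the PAC-Bayesian objective $\mathbb E_qL_S+KL(q\|p)/\lambda$ is therefore minimized by $q_S\propto pe^{-\lambda L_S}$. Our object is the test NLL of its averaged prediction,

$$R_D(S)=\mathbb E_{(x,y)\sim D}\big[-\log\mathbb E_{w\sim q_S}\,p(y|x,w)\big].$$

A sequence $\lambda_m$ is *consistent* if $\limsup_m\mathbb E R_D(S)\le L_D^*$ for every $D$. We use an inequality because a mixture can outperform every single network.

The sets $\{(x,y):yf_w(x)\in I\}$, with $w\in\mathbb R^N$ and $I$ an interval, form a class $\mathcal A$ of finite VC dimension $V$. This follows from the finite pseudodimension of ReLU networks (Bartlett et al., 2019). Let $\hat D$ be the empirical distribution.

**Theorem 1** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). *Let $U=\sup(D(A)-\hat D(A))_+/\sqrt{D(A)}$, over $A\in\mathcal A$ with $D(A)>0$. For every $u>0$,*

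$$\mathbb P(U>u)\le4(2m+1)^Ve^{-mu^2/4}.$$

## 4 Bounds for the Averaged Prediction

One network can assign an arbitrarily small probability to a label. The average cannot go below $e^{-O(\lambda)}$, because the posterior retains that much mass on moderate networks. A refinement of this observation gives our upper bound.

**Theorem 2.** *Let $\rho$ be a compactly supported distribution with $KL(\rho\|p)<\infty$. For every $D$, every $m\ge2$ and every $1\le\lambda\le m$,*

$$\mathbb E R_D(S)\le\max\Big\{1+\frac\lambda m,\ 4(V+2)\frac{\lambda\log m}m\Big\}\Big(\mathbb E_\rho L_D+\frac{KL(\rho\|p)}\lambda\Big)+C_\rho\frac{\log^2m}m,\tag{2}$$

*where $C_\rho$ depends only on $\rho$, the prior and the architecture. In particular, every sequence with $\lambda_m\to\infty$ and $\lambda_m\le m/(4(V+2)\log m)$ is consistent.*

The proof, in Section 7.1, combines a leave-one-out step with a truncation of the loss. The truncation level is proportional to the amount by which the posterior beats $\rho$ on the training objective. For small $\lambda$, this same advantage pays for the truncation error. The proof of (2) also applies to other priors and to networks with biases.

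At $\lambda=m$, the leading factor in (2) grows like $\log m$. Our main theorem shows that this growth occurs.

**Theorem 3.** *Assume $H\ge3$ and $2\le n<d$. The other hidden widths and $\sigma_p>0$ are arbitrary.*

*(a) There are $c,C>0$ such that, for all large $m$ and all $1\le\lambda\le m$,*

$$c\Big(1+\frac{\lambda\log m}m\Big)\le\sup_D\mathbb ER_D(S)\le C\Big(1+\frac{\lambda\log m}m\Big).$$

*(b) Let $1\le\lambda_m\le m$ be such that $r_m=\lambda_m\log m/m$ is unbounded, and let $0<\epsilon_m\to0$. There is a single distribution $D$ with $L_D^*=L_D(0)=\log2$ such that*

$$\limsup_{m\to\infty}\frac{R_D(S_m)}{1+\epsilon_mr_m}=\infty\quad\text{almost surely},$$

*where $S_m$ consists of the first $m$ terms of an i.i.d. sequence. The same holds with $\mathbb ER_D(S_m)$ in the numerator.*

For these networks, the expected test NLL thus stays bounded for every $D$ if and only if $\lambda_m=O(m/\log m)$. No fixed temperature $\lambda/m$ is safe. For the Bayes posterior, one distribution makes the test NLL exceed $\log m/\log\log m$ infinitely often.

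This is compatible with Barron's bound, which for the Bayes posterior reads $\frac1m\sum_{j<m}\mathbb ER_D(S_j)\le\mathbb E_\rho L_D+KL(\rho\|p)/m$. That bound forces the expected learning curve to keep returning to $\log2+o(1)$ or below. In our example the curve therefore has no limit, finite or infinite.

The proof has three steps. First, we put a fixed fraction of positive examples at a point very close to the origin. Fitting them requires a steep network. Since $W_1$ has a kernel, such a network is large along a whole line. We surround the point with frequent negative examples, leaving only $k=m^{\Theta(1)}$ small windows through which the line can pass.

Second, we place one rare negative example, called a key, in each of many windows. Observing a key raises the best objective value available through its window by a constant. A pigeonhole argument finds the keys without solving the training problem.

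Third, each key gets probability of order $\log m/m$, so that with constant probability exactly one key is missing from $S$. All but $e^{-c\lambda}$ of the posterior then uses that window and misclassifies its key. The key contributes order $\lambda\log m/m$ to the risk.

Depth enters through the prior. A prior cost of order $m$ buys a slope of order $m^{H/2}$, which is polynomially larger than $m$ exactly when $H\ge3$. Section 7.2 contains the full proof.

## 5 Logistic Regression and Shallow Networks

The depth assumption in Theorem 3 cannot be weakened.

**Theorem 4.** *If $H\le2$, then every sequence with $\lambda_m\to\infty$ and $\lambda_m\le m$ is consistent, for all widths.*

This covers logistic regression and networks with one hidden layer. Their posterior logits are $O(m)$ on average. For a fixed $D$, we show that events underrepresented in the sample cost only $o(1/m)$ per unit of logit scale. Section 7.3 gives the details.

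## 6 Discussion and Future Work

Exact averaging limits the test NLL of a Bayesian network to $O(\log m)$, and from depth three on this order can be attained. Lowering $\lambda$ by a logarithmic factor is necessary and sufficient to keep it bounded.

The lower bound is a worst-case asymptotic result. Its distribution is discrete and contains inputs of very different norms, so it does not address Gaussian classes or image benchmarks. It also uses the absence of biases and the condition $n<d$, and we do not know when either can be removed. Two further cases remain open: variational approximations to $q_S$, and consistency, as opposed to boundedness, when $\lambda$ is a large constant multiple of $m/\log m$.

## References

- Adi, Schwing & Hazan (2019). PAC-Bayesian neural network bounds. Preprint.
- Alquier, Ridgway & Chopin (2016). On the properties of variational approximations of Gibbs posteriors. *JMLR*.
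- Auer & Ortner (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning*.
- Barron (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.
- Bartlett, Harvey, Liaw & Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Berk (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*
- Boucheron, Bousquet & Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: PS*.
- Bunke & Milhaud (1998). Asymptotic behavior of Bayes estimates under possibly incorrect models. *Ann. Statist.*
- Casado, Ortega, Pérez & Masegosa (2024). PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*.
- Devroye (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*.
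- Gat, Adi, Schwing & Hazan (2022). On the importance of gradient norm in PAC-Bayesian bounds. *NeurIPS*.
- Germain, Bach, Lacoste & Lacoste-Julien (2016). PAC-Bayesian theory meets Bayesian inference. *NeurIPS*.
- Grünwald & Langford (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*.
- Grünwald & van Ommen (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*.
- Johnson (2019). Deep, skinny neural networks are not universal approximators. *ICLR*.
- Kleijn & van der Vaart (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*
- Kong & Kim (2024). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225.
- Masegosa (2020). Learning under model misspecification: applications to variational and ensemble methods. *NeurIPS*.
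- Wang & Yang (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

## 7 Appendix

### 7.1 The Upper Bound – Proof

*Proof of Theorem 2.* Put $\alpha=\lambda/m$ and $\Lambda=4(V+2)$. Let $z\sim D$ be independent of $S$, and let $\ell_\rho$ bound the loss on the support of $\rho$, uniformly over inputs and labels. Define

$$F=-\log\mathbb E_pe^{-\lambda L_S},\qquad\delta=-\log\mathbb E_{q_S}e^{-\alpha\ell(w,z)},\qquad g=\mathbb E_\rho L_S+\frac{KL(\rho\|p)-F}\lambda.$$

Both $F$ and $\delta$ are nonnegative. Applying (1) to $\lambda L_S$ and to $\lambda L_S+\alpha\ell(\cdot,z)$ gives

$$\mathbb E_{q_S}L_S\le F/\lambda\le C_\rho,\qquad0\le g\le C_\rho,\qquad\delta\le\lambda g+\ell_\rho.\tag{3}$$

Let $q^+\propto q_Se^{-\alpha\ell(\cdot,z)}$. By Jensen's inequality,

$$-\log\mathbb E_{q_S}e^{-\ell(w,z)}=\delta-\log\mathbb E_{q^+}e^{-(1-\alpha)\ell(w,z)}\le\delta+(1-\alpha)\mathbb E_{q^+}\ell(w,z).$$

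The distribution $q^+$ is symmetric in all $m+1$ points. By (1), the sum of their $q^+$-expected losses is at most $(F+\delta)/\alpha$. Exchangeability gives $\mathbb E\,\mathbb E_{q^+}\ell(w,z)\le\mathbb E(F+\delta)/\lambda$, and therefore

$$\mathbb ER_D(S)\le(1-\alpha)\frac{\mathbb EF}\lambda+\Big(1+\frac1\lambda\Big)\mathbb E\delta.\tag{4}$$

Define $M$ by $\alpha M=\lambda g+\ell_\rho+\log m$. It does not depend on $z$. By (3),

$$\mathbb E_{q_S}e^{-\alpha\min(\ell,M)}\le e^{-\delta}+e^{-\alpha M}\le(1+1/m)e^{-\delta},$$

so Jensen's inequality gives $\delta\le\alpha\mathbb E_{q_S}\min(\ell,M)+1/m$.

The definition of $U$ implies $D(A)\le2\hat D(A)+U^2$ for all $A\in\mathcal A$. Integrating this over the sets $\{\ell(w,\cdot)>t\}$, $0<t<M$, yields $\mathbb E_z\min(\ell,M)\le2L_S(w)+MU^2$. Hence

$$\mathbb E_z\delta\le2\alpha F/\lambda+\alpha MU^2+1/m.$$

By Theorem 1, $U^2\le\Lambda\log m/m$ outside an event of probability $O(m^{-2})$. On that event we use $U\le1$ and $\alpha M\le C_\rho m$. It follows that

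$$\mathbb E\delta\le2\alpha\frac{\mathbb EF}\lambda+\Lambda\alpha\log m\;\mathbb Eg+C_\rho\frac{\log^2m}m.$$

With (3), this also shows $\mathbb E\delta/\lambda\le C_\rho\log^2m/m$. Substituting into (4),

$$\mathbb ER_D(S)\le(1+\alpha)\frac{\mathbb EF}\lambda+\Lambda\alpha\log m\;\mathbb Eg+C_\rho\frac{\log^2m}m.$$

The numbers $\mathbb EF/\lambda$ and $\mathbb Eg$ are nonnegative and sum to $\mathbb E_\rho L_D+KL(\rho\|p)/\lambda$. This proves (2).

For consistency, let $\rho$ be the prior conditioned on a small ball. Since $L_D$ is continuous, $\mathbb E_\rho L_D$ can be made arbitrarily close to $L_D^*$. ∎

### 7.2 The Lower Bound – Proof

Write $\Phi_S(w)=L_S(w)+\|w\|^2/(2\sigma_p^2\lambda)$ and $\Phi_S^*=\min\Phi_S\le\log2$. The density of $q_S$ is proportional to $e^{-\lambda\Phi_S}$.

**Lemma 1.** *There is $C$, depending only on the architecture and $\sigma_p$, such that for all $S$, $\lambda\ge2$ and $t\ge0$,*

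$$q_S(\Phi_S\ge\Phi_S^*+t)\le C\lambda^Ce^{-(\lambda-1)t}.$$

*Proof.* A minimizer has norm $O(\sqrt\lambda)$. By the Lipschitz bound in $w$, we have $\Phi_S\le\Phi_S^*+O(1/\lambda)$ on the ball of radius $\lambda^{-H}$ around it. Thus $\int e^{-\lambda\Phi_S}\ge c\lambda^{-HN}e^{-\lambda\Phi_S^*}$. The integral over the stated event is at most

$$e^{-(\lambda-1)(\Phi_S^*+t)}\int e^{-\Phi_S}\le e^{-(\lambda-1)(\Phi_S^*+t)}(2\pi\sigma_p^2\lambda)^{N/2}.$$

Dividing proves the lemma. ∎

From now on, all inputs lie in a fixed subspace $\mathbb R^{n+1}\subseteq\mathbb R^d$. Call a distribution *neutral* if its inputs are nonzero and $\mathbb E[yf_w(x)]=0$ for every $w$. Since $\log(1+e^{-t})\ge\log2-t/2$, a neutral distribution satisfies $L_D(w)\ge\log2=L_D(0)$.

**Proposition 1.** *Assume $H\ge3$ and $2\le n<d$. Let $D_0$ be neutral and finitely supported, and let $0<\beta<1/2$. There is $c>0$ such that, for all large $m$ and all $\lambda\in[m/\log m,m]$, some finitely supported neutral distribution $D_1\ge(1-2\beta)D_0$ satisfies*

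$$\mathbb P_{S\sim D_1^m}\big(R_{D_1}(S)\ge c\lambda\log m/m\big)\ge1/3.$$

*Proof.* Constants may depend on $D_0$, $\beta$, $\sigma_p$ and the architecture. All limits are as $m\to\infty$, uniformly in $\lambda$. Set

$$k=\lfloor m^{1/(12n+28)}\rfloor,\qquad\eta=k^{-3},\qquad\tau=k^{-2}.$$

**Step 1: the wall and its windows.** Since $n+1\ge3$, we can choose orthonormal vectors $e_0,e_1,e_2$ such that $\operatorname{span}(e_0,e_1)$ contains no input of $D_0$. For $1\le i\le k$, let $u_i=\cos(i/k^2)e_1+\sin(i/k^2)e_2$. In $\mathbb R^{n+1}$ define:

- the *tube* $T_i$, the open $\eta$-neighborhood of the half-plane $\{te_0+su_i:t\ge0,\ s\in\mathbb R\}$;
- the *window* $B_i$, the union of the closed balls of radius $2\eta$ around $e_0+u_i$ and $e_0-u_i$;
- the *wall* $\Omega=\{\|x\|\le5\}\setminus\bigcup_iT_i$.

For large $k$, no tube contains an input of $D_0$, because $\eta\to0$ and $\max_i\|u_i-e_1\|\to0$. The angles between the lines $\mathbb Ru_i$ are at least $k^{-2}\gg\eta$, so

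$$\text{a vector of norm at least }1/4\text{ is within }2\eta\text{ of at most one line }\mathbb Ru_i.\tag{5}$$

Let $x^\perp$ denote the projection of $x$ onto $e_0^\perp$. Applying (5) to $x^\perp$ shows that $B_j\cap T_i=\emptyset$ for $j\ne i$.

*Claim.* Let $\phi$ be a positive multiple of some $f_w$, with $\phi\le\tau$ on $\Omega$. Then:

1. At most one window contains a point where $\phi>\tau$.
2. If $\phi(e_0)>\tau$, some window contains a point where $\phi\ge\phi(e_0)$.

To prove the claim, take a unit vector $v\in\mathbb R^{n+1}\cap\ker W_1$ and write $v=v_0e_0+v^\perp$, choosing the sign so that $v_0\le0$. The function $\phi$ is constant in the direction $v$.

Suppose $x\in B_i$ and $\phi(x)>\tau$. The points $x+sv$ with $|s|\le3$ have norm at most $5$ and are not in $\Omega$, so they lie in the union of the tubes. Their $e_0$-coordinates therefore exceed $-\eta$. This gives $3|v_0|\le1+3\eta$, and hence $\|v^\perp\|\ge1/2$.

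For $|s|\le1/2$ we have $\|(x+sv)^\perp\|\ge1/4$. By (5), the open tubes are disjoint along this shorter segment. The segment is connected, so it lies in one tube, which must be $T_i$. Subtracting its endpoints gives $\operatorname{dist}(v^\perp,\mathbb Ru_i)\le2\eta$. By (5), this determines $i$, proving part 1.

Now suppose $\phi(e_0)>\tau$. Then $v^\perp\ne0$, since otherwise $\phi(e_0)=\phi(0)=0$. Put $\zeta=v^\perp/\|v^\perp\|$. Then

$$e_0+\zeta=\Big(1-\frac{v_0}{\|v^\perp\|}\Big)e_0+\frac v{\|v^\perp\|},$$

so homogeneity gives $\phi(e_0+\zeta)\ge\phi(e_0)>\tau$. Thus $e_0+\zeta$ lies in some $T_i$. The unit vector $\zeta$ is within $\eta$ of $\mathbb Ru_i$, hence within $2\eta$ of $u_i$ or $-u_i$. This proves part 2.

**Step 2: a network for each tube.** Fix $i$ and write $x=te_0+su_i+\xi$, with $\xi$ in the $(n-1)$-dimensional orthogonal complement of $e_0$ and $u_i$. In that complement, take a simplex of fixed size that contains the ball of radius $5$ around the origin. Let $\nu_1,\dots,\nu_n$ be its vertices, put $a_j(x)=\eta t+\langle\nu_j,\xi\rangle$, and consider

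$$\sigma\Big(\sigma(a_1)-\sum_{j=2}^n\sigma(a_1-a_j)\Big).$$

This uses $n$ units in the first hidden layer and one in the second. Passing the value through the remaining layers represents it as $f_{\omega_i}$, with $\|\omega_i\|\le C_0$ for a constant $C_0$.

We have $f_{\omega_i}(e_0)=\eta$. If $f_{\omega_i}(x)\ne0$, then every $a_j(x)$ is positive, so $5\|\xi\|<\eta t$. Hence $f_{\omega_i}$ vanishes on $\{\|x\|\le5\}\setminus T_i$.

Set

$$K=(8C_0^2)^{H/2},\qquad\gamma=\frac K{\eta\,(2\sigma_p^2\beta\lambda)^{H/2}},\qquad\phi_w=\gamma f_w.$$

Let $\mathcal N\subseteq\Omega$ be a $k^{-6}$-net of $\Omega$ with $O(k^{6n+6})$ points, and define

$$\Phi_0(w)=(1-\beta)L_{D_0}(w)+\beta\log(1+e^{-\phi_w(e_0)})+\frac{\|w\|^2}{2\sigma_p^2\lambda}+k^3\sum_{b\in\mathcal N}\phi_w(b)_+.$$

The weights $w_i=(\gamma\eta)^{-1/H}\omega_i$ satisfy $\phi_{w_i}(e_0)=1$, and their quadratic term is at most $\beta/8$. The function $\phi_{w_i}$ vanishes on the wall, on the other windows and on the inputs of $D_0$. Since $\log2-\log(1+e^{-1})>3/8$,

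$$\Phi_0(w_i)\le\log2-\beta/4.\tag{6}$$

Let $\mathcal W=\{w:\Phi_0(w)\le\log2\}$. By neutrality, the last three terms of $\Phi_0$ sum to at most $\beta$ on $\mathcal W$. For $w\in\mathcal W$, the function $\phi_w$ is therefore $(K/\eta)$-Lipschitz and at most $k^{-3}$ on $\mathcal N$. So $\phi_w\le(1+K)k^{-3}\le\tau$ on $\Omega$, and the claim applies. Its first part gives $\mathcal W=\bigcup_i\mathcal W_i$, where

$$\mathcal W_i=\{w\in\mathcal W:\phi_w\le\tau\text{ on }B_j\text{ for every }j\ne i\}.$$

Each $\mathcal W_i$ is compact and contains $w_i$.

**Step 3: finding the keys.** Choose an $\eta/(4K)$-net $b_{i1},\dots,b_{iJ}\in B_i$ of each window. Its size $J$ can be taken independent of $i$, $m$ and $\lambda$. For $0\le j\le J$, put

$$h_i(j)=\min_{w\in\mathcal W_i}\Big\{\Phi_0(w)+\sum_{l\le j}\phi_w(b_{il})_+\Big\}.$$

This is nondecreasing in $j$, and $h_i(0)\le\log2-\beta/4$ by (6).

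We show that $h_i(J)\ge\log2-\beta/8$. Let $w\in\mathcal W_i$ and $t=\phi_w(e_0)$. Neutrality gives $\Phi_0(w)\ge\log2-\beta t/2$, which suffices when $t\le1/4$. If $t>1/4$, part 2 of the claim gives a window point with $\phi_w\ge t$, and this point must be in $B_i$. Some $b_{il}$ then has $\phi_w(b_{il})\ge t-1/4$. The objective is at least $\log2-\beta t/2+t-1/4\ge\log2-\beta/8$.

Divide $[\log2-\beta/4,\ \log2-\beta/8]$ into $J$ intervals of length $\kappa=\beta/(8J)$. For each $i$, the interior of one of them contains none of the $J-1$ numbers $h_i(1),\dots,h_i(J-1)$. Some interval $(a,a+\kappa)$ serves this purpose for $k'\ge k/J$ indices. Call these indices *active*.

For active $i$, let $j_i$ be the first index with $h_i(j_i)\ge a+\kappa$, and call $b_i=b_{ij_i}$ its *key*. For the other indices, set $j_i=J$. Then

$$h_i(j_i)\ge a+\kappa\ \text{ for every }i,\qquad h_i(j_i-1)\le a\ \text{ for active }i.\tag{7}$$

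Let $\mathcal F$ consist of the pairs $(i,l)$ with $l\le j_i$, excluding the pairs $(i,j_i)$ with $i$ active.

**Step 4: the distribution.** Form a measure from the following components. If two components coincide, we still count their draws separately.

| Component | Input | Label | Mass |
|---|---|---|---|
| Positive point | $\gamma e_0$ | $+1$ | $\beta$ |
| Wall point, $b\in\mathcal N$ | $m\gamma b/k$ | $-1$ | $k^4/m$ |
| Window point, $(i,l)\in\mathcal F$ | $m\gamma b_{il}/k$ | $-1$ | $k/m$ |
| Key, $i$ active | $m\gamma b_i$ | $-1$ | $(\log k')/m$ |

For each component $(x,y)$ of mass $\mu$, add a *mirror* $(x/\|x\|,-y)$ of mass $\mu\|x\|$. Call the resulting measure $G$. Homogeneity gives $\int yf_w(x)\,dG=0$ for every $w$.

The last three rows have total mass $O(k^{6n+10}/m)=o(1)$, and their inputs have norm at most $2m\gamma$. Since $H\ge3$ and $\lambda\ge m/\log m$,

$$m\gamma=O\big(k^3(\log m)^{3/2}m^{-1/2}\big)=o(1).$$

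All inputs thus lie in the unit ball. The total mirror mass, multiplied by $m$, is $O(k^{6n+13}(\log m)^{3/2}m^{-1/2})=o(1)$. The total mass $|G|$ is therefore $\beta+o(1)$. The distribution

$$D_1=(1-|G|)D_0+G$$

is neutral, finitely supported and at least $(1-2\beta)D_0$.

**Step 5: one missing key.** Let $\mathcal E$ be the event that $S\sim D_1^m$ has the following four properties.

1. No mirror is drawn.
2. Each atom of $(1-|G|)D_0$, and each component in the first three rows, is drawn within a factor $1\pm k^{-1/3}$ of its expected count.
3. Keys are drawn at most $k^{3/2}$ times in total.
4. Exactly one key is never drawn.

Properties 1 and 3 hold with probability $1-o(1)$ by Markov's inequality. So does property 2, by Chernoff's bound, since there are polynomially many components in $k$ and each has expected count at least $k$. The $r$-th factorial moment of the number of missing keys is

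$$k'(k'-1)\cdots(k'-r+1)\Big(1-\frac{r\log k'}m\Big)^m\longrightarrow1.$$

That number converges in law to a Poisson variable of mean one. Hence $\mathbb P(\mathcal E)\to1/e>1/3$.

Fix $S\in\mathcal E$. Let $c_i$ count the draws of key $i$, let $i^*$ be the missing key, and define

$$\Psi(w)=\Phi_0(w)+\sum_{(i,l)\in\mathcal F}\phi_w(b_{il})_++\sum_{i\text{ active}}c_i\,\phi_w(b_i)_+.$$

Since $0\le\log(1+e^t)-t_+\le\log2$, replacing $\log(1+e^t)$ by $t_+$ in the last three rows changes $\Phi_S$ by $o(1)$, uniformly in $w$. After this replacement, property 2 and homogeneity match every term with a term of $\Psi$ up to a factor $1+o(1)$. All terms are nonnegative, so

$$|\Phi_S(w)-\Psi(w)|\le o(1)\,(1+\Psi(w))\quad\text{uniformly in }w\text{ and }S\in\mathcal E.\tag{8}$$

Take $w\in\mathcal W_{i^*}$ attaining $h_{i^*}(j_{i^*}-1)\le a$. The other windows contribute at most $\tau(kJ+k^{3/2})=o(1)$ to $\Psi(w)$. By (8), $\Phi_S^*\le a+\kappa/8$ for large $m$.

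Conversely, every $w$ satisfies

$$\Psi(w)+\phi_w(b_{i^*})_+\ge a+\kappa.$$

Outside $\mathcal W$, this holds because $\Phi_0(w)>\log2$. On $\mathcal W_i$, the left side is at least $h_i(j_i)$, because every key other than $i^*$ has been drawn, and (7) applies.

Consequently, $\phi_w(b_{i^*})\le\kappa/2$ implies $\Psi(w)\ge a+\kappa/2$, and then (8) gives $\Phi_S(w)\ge\Phi_S^*+\kappa/4$. Every other $w$ has logit greater than $m\kappa/2$ at the input $m\gamma b_{i^*}$. By Lemma 1, for large $m$,

$$\mathbb E_{q_S}\,p(-1\,|\,m\gamma b_{i^*},w)\le C\lambda^Ce^{-(\lambda-1)\kappa/4}+e^{-m\kappa/2}\le e^{-\kappa\lambda/5}.$$

This key has mass $(\log k')/m$, and the NLL is nonnegative elsewhere. So $R_{D_1}(S)\ge\kappa\lambda\log k'/(5m)$. Since $\kappa$ is constant and $\log k'\ge\log(k/J)\ge c\log m$, the proposition follows. ∎

*Proof of Theorem 3.* Let $D_0$ have one nonzero input and a uniformly random label. It is neutral.

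(a) The upper bound is Theorem 2, with $\rho$ the prior conditioned on the unit ball. For $\lambda\le m/\log m$, the lower bound follows from $R_{D_0}(S)\ge\log2$. For larger $\lambda$, apply Proposition 1 with $\beta=1/8$.

(b) Set $m_0=1$. Given $D_{j-1}$ and $m_{j-1}$, put $\beta_j=2^{-j-2}/m_{j-1}$, and let $c^{(j)}$ be the constant of Proposition 1 for $(D_{j-1},\beta_j)$. Since $r_m$ is unbounded and $\epsilon_m\to0$, we can choose $m_j>m_{j-1}$, large enough for the proposition, such that

$$r_{m_j}\ge1,\qquad\tfrac34c^{(j)}r_{m_j}\ge j(1+\epsilon_{m_j}r_{m_j}).$$

Let $D_j\ge(1-2\beta_j)D_{j-1}$ be the distribution it provides.

The $D_j$ converge in total variation to a distribution $D$. It is neutral because each $f_w$ is bounded on the unit ball. For $j\ge1$ we have $\sum_{i>j}2\beta_i\le1/(4m_j)$, so $D\ge(1-1/(4m_j))D_j$. It follows that $D^{m_j}\ge\frac34D_j^{m_j}$, and that $R_D(S)\ge\frac34R_{D_j}(S)$ for every $S$. Therefore, under $D$,

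$$\mathbb P\big(R_D(S_{m_j})\ge j(1+\epsilon_{m_j}r_{m_j})\big)\ge1/4.$$

This proves the statement about expectations. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/4$. The limit superior in (b) is invariant under finite permutations of the data, so the Hewitt–Savage zero-one law makes it infinite almost surely. ∎

### 7.3 Logistic Regression and Shallow Networks – Proof

*Proof of Theorem 4.* Fix $D$ and $0<\epsilon<1$, and write $s_w(x,y)=-yf_w(x)$. For $\|\omega\|\le1$ we have $|s_\omega|\le1$.

For $j\ge0$, let $t_j=(1+\epsilon)^{-j}$ and $\delta_j=(t_{j+1}-t_{j+2})/2$. Choose a finite subset $\mathcal N_j$ of the unit ball of weights such that every $s_\omega$ with $\|\omega\|\le1$ is uniformly within $\delta_j$ of some $s_v$, $v\in\mathcal N_j$. The Lipschitz bound in $w$ allows $\log(1+|\mathcal N_j|)\le C_\epsilon(1+j)$. For such a pair $\omega,v$, the set $A_{jv}=\{s_v>t_{j+1}-\delta_j\}$ satisfies

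$$\{s_\omega>t_{j+1}\}\subseteq A_{jv}\subseteq\{s_\omega>t_{j+2}\}.$$

Put

$$\xi_j=\max_{v\in\mathcal N_j}\big(D(A_{jv})-(1+\epsilon)\hat D(A_{jv})\big)_+,\qquad\Gamma=\sum_{j\ge0}t_j\xi_j.$$

Using $t_j-t_{j+1}=(1+\epsilon)^2(t_{j+2}-t_{j+3})$, we obtain

$$\mathbb E_D(s_\omega)_+\le\sum_j(t_j-t_{j+1})D(s_\omega>t_{j+1})\le(1+\epsilon)^3\,\mathbb E_{\hat D}(s_\omega)_++\Gamma.\tag{9}$$

We claim that $m\mathbb E\Gamma\to0$. For a fixed set $A$, the binomial moment-generating function and the inequality $1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$ give

$$\mathbb E\exp\Big(\frac{\epsilon m}{1+\epsilon}\big(D(A)-(1+\epsilon)\hat D(A)\big)\Big)\le1.$$

Hence $m\mathbb E\xi_j\le C'_\epsilon(1+j)$. For fixed $j$, the finitely many sets $A_{jv}$ do not depend on $m$. Each either has $D$-measure zero or contributes to $\xi_j$ with exponentially small probability. So $m\mathbb E\xi_j\to0$, and dominated convergence proves the claim.

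Now write $\ell=(s_w)_++\log(1+e^{-|s_w|})$. The second term lies in $[0,1]$ and its superlevel sets belong to $\mathcal A$. Its population mean therefore exceeds its empirical mean by at most $U$. Homogeneity in $w$ and (9) give, for every $w$,

$$L_D(w)\le(1+\epsilon)^3L_S(w)+\|w\|^H\Gamma+U.$$

By (1) and (3), $KL(q_S\|p)\le F\le C\lambda$ for every $S$. Applying (1) with $\psi=-\|w\|^2/(4\sigma_p^2)$ gives $\mathbb E_{q_S}\|w\|^2\le C\lambda$. Since $H\le2$, it follows that $\mathbb E_{q_S}\|w\|^H\le Cm$ for every $S$. By Jensen's inequality, for any $\rho$ as in Theorem 2,

$$\mathbb ER_D(S)\le\mathbb E\,\mathbb E_{q_S}L_D\le(1+\epsilon)^3\Big(\mathbb E_\rho L_D+\frac{KL(\rho\|p)}\lambda\Big)+Cm\,\mathbb E\Gamma+\mathbb EU.$$

The last two terms tend to zero, by the claim and Theorem 1. Letting $m\to\infty$, then $\epsilon\to0$, and taking the infimum over $\rho$ completes the proof. ∎
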